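\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Pn}{\mathfrak{p}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\oW}{\overline{\mathcal{W}}}
\newcommand{\hW}{\widehat{\mathcal{W}}}
\newcommand{\tl}{\tau^{\mathrm{lower}}}
\newcommand{\thi}{\tau^{\mathrm{higher}}}
\newcommand{\tmax}{\tau^{\mathrm{max}}}
\newcommand{\tin}{\tau^{\mathrm{inel}}}
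\newcommand{\TN}{\mathcal{T}^{\mathrm{Nash}}}
\newcommand{\TE}{\mathcal{T}^{\mathrm{eff}}}
\newcommand{\TS}{\mathcal{T}^{\mathrm{strong}}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\plol}{p_{\mathrm{lolc}}}

\title{Equilibrium prices of a carbon auction\\ coupled with an electricity market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the game of Bossy, Ma\"izi and Pourtallier in which single-unit
electricity producers buy emission allowances at an auction and maximize their
sales without selling at a loss. These authors state that the carbon price of an
effective or strong Nash equilibrium lies in an interval $[\tl,\thi]$. We show
that this statement fails, and we replace it. Under their standing assumptions
a Nash equilibrium always exists, and every price below $\tl$ is an equilibrium
price. If the penalty excludes uncovered production and demand is strictly
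decreasing where positive, the strong equilibrium prices form exactly an explicit
interval $[0,\tmax]$. For such a penalty, and in the absence of cost ties, a linear
system decides which interior prices are Nash or effective equilibrium prices.
Finally, for any penalty, strictly decreasing demand and all but countably many
emission caps, a strong equilibrium in which no penalty is paid and every
producer can buy more allowances at a slightly higher price has carbon price
exactly $\tl$.

\medskip
\noindent AMS 2020 Subject Classifications: 91A80, 91B26.
\end{abstract}

\section{Introduction}

The purpose of this paper is to determine which carbon prices can arise when a
few electricity producers bid strategically for emission allowances. We work in
the one-period, complete information model of Bossy, Ma\"izi and Pourtallier
\cite{BMP}. A fixed number of allowances is sold at a uniform price, and
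uncovered emissions are charged a penalty. The outcome of the auction fixes the
marginal costs on the power market, where each producer sells as much as it can
without selling below cost.

The main result of \cite{BMP}, its Corollary~3.13, places the carbon price of
every effective or strong Nash equilibrium in an interval $[\tl,\thi]$. Here
$\tl$ is the threshold at which a carbon tax brings emissions down to the number
of allowances. That paper does not prove that an equilibrium of the coupled game
exists, nor does it say which prices are attained. An earlier note \cite{BMP13}
(see also \cite{BMP14}) announces an equilibrium with price $\tl$ under a slightly
different auction rule, and refers elsewhere for the proof.

It turns out that the interval is not correct. We give a market in which it
reduces to $\{1\}$, whereas the effective, strong and Nash equilibrium prices fill
$[0,1]$, $[0,2]$ and $[0,4]$ respectively. In a second market, equilibria exist
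and none of them has its price in the interval. Theorem~\ref{thm:main} replaces
the interval by four statements.
\begin{itemize}
\item Under the standing assumptions of \cite{BMP}, a Nash equilibrium exists and
every price below $\tl$ is an equilibrium price. If no producer is pivotal in the
auction, so is every price up to the penalty.
\item If no producer sells more under a tax equal to the penalty than under a
smaller tax, and cost ties are excluded, a linear system characterizes the Nash
and the effective equilibrium prices strictly between zero and the penalty.
\item If demand is strictly decreasing where positive, the strong equilibrium
prices are at most an explicit number $\tmax$. They fill $[0,\tmax]$ if, in
addition, the penalty excludes uncovered production. Without these hypotheses
there may be no strong equilibrium.
\item The lower bound $\tl$ holds for equilibria in which no penalty is paid and
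every producer can obtain more allowances at a slightly higher price. For strong
equilibria of this kind, with strictly decreasing demand and a generic number of
allowances, the interval shrinks to the single point $\tl$.
\end{itemize}

Low price equilibria of uniform-price auctions with profit-maximizing bidders go
back to Wilson \cite{Wilson} and to Back and Zender \cite{BZ}. Kremer and Nyborg
\cite{KN} trace them to the rationing rule. We borrow from this literature the
idea of bids that do not react to the price above the clearing level. The
deviation in which a large bidder takes the residual supply at price zero is also
known (see e.g.\ \cite{Yoon}). These results do not apply directly here, because
the carbon price changes the merit order. A clean producer may gain by
\emph{raising} the price even if it receives no additional allowance. Our
constructions allocate the allowances so that no producer can exploit this effect.

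Section~\ref{sec:rules} sets out the market rules. Section~\ref{sec:power} gives a
max-min formula for the sales on the power market. Section~\ref{sec:coupled}
contains the equilibrium analysis, the main theorem and the examples. The longer
verifications are in the Appendix.

\section{The mechanism of the coupled markets}\label{sec:rules}

\subsection{Electricity market}

\begin{assumption}\label{ass:data}
The demand $D:\mathbb{R}^+\to\mathbb{R}^+$ is non-increasing and left continuous.
Producer $j\in\{1,\dots,J\}$ owns one unit, with capacity $\kappa_j>0$, marginal
cost $c_j\ge0$ and emission rate $e_j>0$. The pairs $(c_j,e_j)$ are distinct.
\end{assumption}

We set $D=0$ above a loss of load cost $\plol$ that exceeds all the costs
considered below. This convention has no effect on the quantities sold.

Offering at marginal cost is a dominant strategy on the power market
\cite[Proposition~3.2]{BMP}. As in \cite[Section~3.2]{BMP}, all producers use it,
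so that an offer consists of finitely many \emph{blocks}, each with a volume and a
cost. For $y\ge0$ and $u\in[0,1]$, let $\cO_j(y,u)$ be the volume that $j$ offers
at costs below $y$, plus $u$ times the volume that it offers at cost $y$. Put
$\cO=\sum_j\cO_j$. Throughout, an index $-j$ on a scalar quantity denotes the sum
over all $i\ne j$. The clearing price is
\[
p=\inf\{y\ge0:\ \cO(y,1)>D(y)\}.
\]
One-sided limits give $\cO(p,0)\le D(p)$ and $D(p^+)\le\cO(p,1)$. The blocks of
cost $p$ are served pro rata: producer $j$ sells
\[
q_j=\cO_j(p,\theta),\qquad\text{where }\theta=\max\{u\in[0,1]:\ \cO(p,u)\le D(p)\}.
\]
These are the quantities of \cite[Definition~2.4]{BMP}. We always write
$Q=\sum_jq_j$. Then $Q=\min\{\cO(p,1),D(p)\}$, so $D(p^+)\le Q\le D(p)$. The two
following facts are used repeatedly.
\begin{itemize}
\item[(M1)] If part of a block of cost $y$ is sold, then $y\le p$, all cheaper
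blocks are sold out, and $Q\le D(y)$.
\item[(M2)] If part of a block of cost $y$ is unsold, then $y\ge p$ and $Q\ge D(y)$.
\end{itemize}

\subsection{Carbon market}

There are $\Omega$ allowances, and each unit of uncovered emission costs a penalty
$\Pn>0$. Producer $j$ may buy at most $\cE_j=e_j\kappa_j$ allowances. Its strategy
is a bid $A_j:[0,\Pn]\to[0,\cE_j]$, which need not be monotone. For the clearing
rule to make sense, bids are left continuous with right limits, and
$A_j(\Pn^+)=0$. The carbon price is
\[
\tau=\sup\Big\{t:\ \sum_jA_j(t)>\Omega\Big\},\qquad\sup\emptyset=0 .
\]
Put $m_j=\min\{A_j(\tau),A_j(\tau^+)\}$, so that $\sum_jm_j\le\Omega$. Producer $j$
receives
\begin{equation}\label{eq:alloc}
\delta_j=m_j+\lambda\,(A_j(\tau)-m_j),
\end{equation}
where $\lambda$ is the largest number in $[0,1]$ for which $\sum_j\delta_j\le\Omega$.
If $\tau>0$, left continuity gives $\sum_jA_j(\tau)\ge\Omega$, and hence
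$\sum_j\delta_j=\Omega$. Profiles that clear at price zero are admissible.

\begin{remark}\label{rem:printed}
Rule \eqref{eq:alloc} shares the remaining allowances among the producers whose
bids drop at $\tau$. This is what the text of \cite{BMP} prescribes, and for
monotone bids it is formula (10) of \cite{BMP13}. The printed formula (2.11) of
\cite{BMP} does not deduct the quantities $A_j(\tau^+)$ of these producers from
the remainder, and can thus distribute more than $\Omega$. We treat this as a
misprint. The interval of \cite{BMP} fails under either reading, see
Remark~\ref{rem:failure}.
\end{remark}

\subsection{Coupling of the two markets}

Write $a_j(t)=c_j+e_jt$ and $b_j=a_j(\Pn)$. We call $x_j=\delta_j/e_j\in[0,\kappa_j]$
the \emph{cover} of producer $j$. After an auction with outcome $(t,x)$, producer
$j$ offers a \emph{covered} block of volume $x_j$ and cost $a_j(t)$, and an
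\emph{uncovered} block of volume $\kappa_j-x_j$ and cost $b_j$. Its payoff is the
quantity $\Phi_j(t,x)$ that it sells.

The sales under a carbon tax $t$ are $\varphi_j(t)=\Phi_j(t,\kappa)$. Observe that
$\Phi(\Pn,x)=\varphi(\Pn)$ for every $x$. We put
\[
I(t)=\{j:\ \varphi_j(t)>0\},\qquad G=I(\Pn).
\]
The penalty is \emph{deterrent} if $G=\emptyset$, that is, if $D(b_j)=0$ for all
$j$. A price $t$ is \emph{regular} if the costs $a_j(t)$ are distinct. By
Assumption~\ref{ass:data}, all but finitely many prices are regular. Inequalities
between vectors are componentwise, and $e\cdot q=\sum_je_jq_j$.

\section{Analysis of the equilibria}

A profile of bids is a \emph{Nash equilibrium} if no producer can increase its
sales by changing its own bid. An equilibrium with outcome $(\tau,x)$ is
\emph{effective} if $x_j>0$ implies $j\in I(\tau)$. It is \emph{strong} if no
coalition has a deviation that increases the sales of one member and decreases
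those of none. Both notions are those used in \cite[Lemma~3.12]{BMP} and its
proof. We denote by $\TN$, $\TE$ and $\TS$ the three corresponding sets of
equilibrium carbon prices.

\subsection{Sales on the power market}\label{sec:power}

\begin{lemma}\label{lem:maxmin}
\begin{itemize}
\item[(i)] $q_j=\max_{y\ge0,\,u\in[0,1]}\ \min\{\cO_j(y,u),\ D(y)-\cO_{-j}(y,u)\}$.
\item[(ii)] The fraction sold of a block of cost $y$ is the largest $u\in[0,1]$
with $\cO(y,u)\le D(y)$. It is zero if there is no such $u$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) At $(p,\theta)$ the minimum equals $q_j$. If $(y,u)$ precedes $(p,\theta)$ in
the lexicographic order, then $\cO_j(y,u)\le q_j$. If it follows $(p,\theta)$, then
$y>p$ or $\theta<1$, so $D(y)\le Q$. Moreover $\cO_{-j}(y,u)\ge Q-q_j$, and the
second term is at most $q_j$.

(ii) For $y=p$ this is the definition of $\theta$. For $y<p$ we have
$\cO(y,1)\le D(y)$. For $y>p$ there is $y'<y$ with $\cO(y',1)>D(y')$, so
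$\cO(y,0)>D(y)$.
\end{proof}

The next lemma is proved in Appendix~\ref{app:compare}. Its last item identifies
producers that cannot sell more of their cover by raising the carbon price.

\begin{lemma}\label{lem:compare}
\begin{itemize}
\item[(i)] $\Phi_j(t,x)$ is non-decreasing in $x_j$ and non-increasing in $x_i$
for $i\ne j$. In particular, $\Phi_j(t,x)\ge\varphi_j(t)$ if $x_j=\kappa_j$.
\item[(ii)] If $t$ is regular, then $\Phi_j(t,x)\ge\min\{x_j,\varphi_j(t)\}$ and
\begin{equation}\label{eq:taxed}
\varphi_j(t)=\min\Big\{\kappa_j,\ \Big(D(a_j(t))-\sum_{i:\,a_i(t)<a_j(t)}\kappa_i\Big)^+\Big\}.
\end{equation}
\item[(iii)] If $j\notin G$, then $\Phi_j(t,x)\le x_j$. If $\Pn$ is regular, then
$\Phi_j(t,x)\le\max\{x_j,\varphi_j(\Pn)\}$ for every $j$.
\item[(iv)] Suppose that $\varphi_j(\Pn)<\kappa_j$, and that every $i$ with $x_i>0$
and $e_i>e_j$ belongs to $G$. Then $t\mapsto\min\{x_j,\Phi_j(t,x)\}$ is
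non-increasing on $[0,\Pn)$.
\end{itemize}
\end{lemma}

\subsection{Equilibria of the coupled markets}\label{sec:coupled}

\subsubsection{Three willing to buy functions}

The two willing to buy functions of \cite{BMP} are
\[
\cW(t)=e\cdot\varphi(t),\qquad\oW(t)=\sum_{j\in I(t)}\cE_j .
\]
The following design assumption of \cite{BMP} is in force from now on.

\begin{assumption}\label{ass:design}
$\oW(\Pn)<\Omega<\cW(0)$.
\end{assumption}

It is also assumed in \cite{BMP} that each producer sells under some tax. We do not
need this, but all our examples satisfy it. The endpoints of the interval of
\cite{BMP} are
\[
\tl=\sup\{t\in[0,\Pn]:\ \cW(t)>\Omega\},\qquad
\thi=\sup\{t\in[0,\Pn]:\ \oW(t)>\Omega\}.
\]

Call a vector $q$ with $0\le q\le\kappa$ \emph{competitive at $t$} if there is
$\pi\ge0$ such that $D(\pi^+)\le Q\le D(\pi)$, $q_j=\kappa_j$ when $a_j(t)<\pi$, and
$q_j=0$ when $a_j(t)>\pi$. The vector $\varphi(t)$ is competitive at $t$. The usual
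revealed preference argument gives the following extension of
\cite[Lemma~3.7]{BMP}.

\begin{lemma}\label{lem:W}
If $q$ is competitive at $t$ and $q'$ is competitive at $t'>t$, then
$e\cdot q\ge e\cdot q'$. In particular, $\cW$ is non-increasing.
\end{lemma}

\begin{proof}
Let $\pi,\pi'$ be the associated prices. For every $j$, both
$(\pi-a_j(t))(q_j-q_j')$ and $(a_j(t')-\pi')(q_j-q_j')$ are non-negative. Summing
all these terms,
\[
(\pi-\pi')(Q-Q')+(t'-t)\,e\cdot(q-q')\ge0 .
\]
If $\pi<\pi'$, then $Q\ge D(\pi^+)\ge D(\pi')\ge Q'$, and symmetrically. So the first
term is non-positive.
\end{proof}

An auction need not give the allowances to the cheapest producers. We therefore
introduce a third function, which ranges over all dispatches that can be sold
without loss:
\[
\cQ(t)=\{q:\ 0\le q\le\kappa,\ \ Q\le D(a_j(t))\text{ whenever }q_j>0\},\qquad
\hW(t)=\max_{q\in\cQ(t)}e\cdot q .
\]
To compute $\hW(t)$, fill the volume $D(a_k(t))$ with the producers whose cost is at
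most $a_k(t)$, dirtiest first, and take the best $k$. By (M1),
$\Phi(t,x)\in\cQ(t)$ for all $x$, so $\hW\ge\cW$. The sets $\cQ(t)$ decrease with
$t$. Since $D$ is upper semicontinuous, $\{(t,q):q\in\cQ(t)\}$ is compact. Hence
\[
\tmax=\max\{t\in[0,\Pn]:\ \hW(t)\ge\Omega\}
\]
is well defined, and $\tmax\ge\tl$. We measure the inelasticity of demand by
\[
\tin=\sup\{t\in[0,\Pn]:\ D(a_j(t))=D(c_j)>0\text{ for some }j\}.
\]
If $D$ is strictly decreasing where it is positive, then $\tin=0$.

Finally, let
\[
r_j=(\Omega-\cE_{-j})^+/e_j
\]
be the cover left to $j$ when all its rivals buy their caps. We call $j$
\emph{pivotal} if $r_j>0$. Since $e_j\varphi_j(t)\ge\cW(t)-\cE_{-j}$,
\begin{equation}\label{eq:r}
\varphi_j(t)\ge r_j\quad\text{for $t=0$ and for all $t<\tl$.}
\end{equation}

\subsubsection{Towards the sets of equilibrium prices}

Let $X=\{x:\ 0\le x\le\kappa,\ e\cdot x=\Omega\}$. Every $x\in X$ satisfies $x\ge r$.
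For $\tau\in[0,\Pn]$ and $x\in X$, the \emph{step profile} $\bF(\tau,x)$ consists of
the bids
\[
F_j(t)=\begin{cases}\cE_j,&t\le\tau,\\ e_jx_j,&t>\tau.\end{cases}
\]
As $\sum_j\cE_j\ge\cW(0)>\Omega$, it clears at the price $\tau$. The cover is $x$ if
$\tau<\Pn$, and the sales are $\Phi(\tau,x)$ in all cases.

\begin{lemma}\label{lem:step}
Let a coalition $K$ deviate from $\bF(\tau,x)$, and let $(t,x')$ be the new outcome.
\begin{itemize}
\item[(i)] If $t<\Pn$, then $x_i'\ge x_i$ for $i\notin K$, and
$\sum_{j\in K}e_jx_j'\le\sum_{j\in K}e_jx_j$.
\item[(ii)] If $K=\{j\}$, then $\Phi_j(t,x')\le\Phi_j(t,x)$. If moreover $t>\tau$,
then $x_j<\kappa_j$.
\item[(iii)] If $K=\{j\}$ and $t<\tau$, then $x_j'\le r_j$ and
$\Phi_j(t,x')\le\max\{r_j,\varphi_j(\tau)\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Each $i\notin K$ receives at least $\min\{F_i(t),F_i(t^+)\}\ge e_ix_i$, and at
most $\Omega$ allowances are distributed.

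(ii) The inequality is trivial for $t=\Pn$. For $t<\Pn$ it follows from (i) and
Lemma~\ref{lem:compare}(i). If $x_j=\kappa_j$, no bid of $j$ makes the total exceed
$\Omega$ above $\tau$.

(iii) All rivals receive their caps, so $x_j'\le r_j$. Suppose that $j$ sells part
of its uncovered block. Let $S$ be the set of rivals $i$ with
$a_i(\tau)\le a_j(\tau)$. They satisfy $a_i(t)<b_j$, so by (M1) they sell their
capacities, and total sales are at most $D(b_j)\le D(a_j(\tau))$. Thus
\[
\Phi_j(t,x')\le\min\Big\{\kappa_j,\ D(a_j(\tau))-\sum_{i\in S}\kappa_i\Big\}\le\varphi_j(\tau),
\]
where the last step is Lemma~\ref{lem:maxmin}(i) with $(y,u)=(a_j(\tau),1)$.
\end{proof}

\subsubsection*{Existence and low prices}

Let $N\supseteq G$ be a set of producers with $\sum_{j\in N}\cE_j\ge\Omega$. We define
$x^N\in X$ as follows. The members of $G$ are fully covered, which takes
$\oW(\Pn)<\Omega$ allowances. The members of $N\setminus G$ are then covered one
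after the other, by non-decreasing emission rate, until the allowances run out.

\begin{proposition}\label{prop:exist}
The profile $\bF(\tau,x^N)$ is a Nash equilibrium if $\tau=0$ or $\tau<\tl$. If no
producer is pivotal, it is a Nash equilibrium for every $\tau\in[0,\Pn]$.
\end{proposition}

\begin{proof}
Write $x=x^N$ and $q=\Phi(\tau,x)$. At most one producer $f$ has
$0<x_f<\kappa_f$. It is not in $G$, and all dirtier producers with a positive cover
are in $G$. By Lemma~\ref{lem:compare}(iii) and (iv), and since $\Phi_f(\Pn,x)=0$,
\begin{equation}\label{eq:f}
t\mapsto\Phi_f(t,x)\quad\text{is non-increasing on }[0,\Pn].
\end{equation}
Let $j$ deviate, with outcome $(t,x')$. We use Lemma~\ref{lem:step} in three cases.

\emph{Case $x_j=0$.} Then $j\notin G$, and it sells at most $\Phi_j(t,x)=0$.

\emph{Case $x_j=\kappa_j$.} Then $t\le\tau$, and $t=\tau$ brings no gain. If
$t<\tau$, the hypotheses and \eqref{eq:r} give $r_j\le\varphi_j(\tau)$. So $j$ sells
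at most $\varphi_j(\tau)$, and $\varphi_j(\tau)\le q_j$ by
Lemma~\ref{lem:compare}(i).

\emph{Case $j=f$.} By \eqref{eq:f}, there is no gain if $t\ge\tau$. If $t<\tau$,
then $f$ sells at most $x_f'\le r_f$. This settles the case $r_f=0$. Otherwise
$\tau<\tl$, and we pick a regular $s\in(\tau,\tl)$. By \eqref{eq:f},
Lemma~\ref{lem:compare}(ii) and \eqref{eq:r},
\[
q_f\ge\Phi_f(s,x)\ge\min\{x_f,\varphi_f(s)\}\ge r_f .\qedhere
\]
\end{proof}

\subsubsection*{High prices with pivotal producers}

A pivotal producer can bring the price down and still obtain allowances. The next
result says exactly which prices withstand this threat. It assumes that no producer
gains when the tax is raised to the penalty:
\begin{equation}\label{eq:H}
\varphi(t)\ge\varphi(\Pn)\quad\text{for all }t\in[\tau,\Pn].
\end{equation}
This holds for every $\tau$ if the penalty is deterrent. By \eqref{eq:taxed}, it also
holds if all prices are regular, that is, if the merit order does not depend on the
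carbon price.

\begin{proposition}\label{prop:LP}
Let $0<\tau<\Pn$. Suppose that $0$, $\tau$ and $\Pn$ are regular and that
\eqref{eq:H} holds. Then $\tau\in\TN$ if and only if the linear system
\begin{equation}\label{eq:LP}
\varphi(\Pn)\le x\le\kappa,\qquad e\cdot x=\Omega,\qquad
r_j+\sum_{i:\,a_i(\tau)<a_j(\tau)}x_i\le D(a_j(\tau))\ \text{ for all pivotal }j
\end{equation}
has a solution. Moreover, $\tau\in\TE$ if and only if it has a solution that
vanishes outside $I(\tau)$.
\end{proposition}

The proof is in Appendix~\ref{app:LP}. The equilibrium is the step profile of a
solution that maximizes the total cover.

\subsubsection*{Strong equilibria}

\begin{lemma}\label{lem:waste}
If a strong equilibrium has price $\tau>\tin$ and sales $q$, then
$e\cdot q\ge\Omega$. Consequently $\tau\le\tmax$.
\end{lemma}

\begin{proof}
Suppose that $e\cdot q<\Omega$. Call $j$ active if $q_j>0$. As $\tau>\tin$, every
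active $j$ satisfies $Q\le D(a_j(\tau))<D(c_j)$. Among the producers with
$q_k<\kappa_k$, choose $k$ with the smallest $c_k$.

We claim that $Q<D(c_k)$. This is clear if some active $j$ has $c_j\ge c_k$.
Otherwise the active producers are exactly those with $c_j<c_k$, and they run at
capacity. If we had $D(c_k)\le Q$, then by Lemma~\ref{lem:maxmin}(ii) no other
producer would sell under the tax $0$. This would give
$\cW(0)\le e\cdot q<\Omega$, against Assumption~\ref{ass:design}.

Let $x'$ be obtained from $q$ by adding $\varepsilon>0$ to the coordinate $k$. For
small $\varepsilon$ we have $x'\le\kappa$, $e\cdot x'\le\Omega$, and
$Q+\varepsilon\le D(c_j)$ whenever $x_j'>0$. Let every producer $j$ bid the constant
$e_jx_j'$. The outcome is $(0,x')$.

Fix $j$ with $x_j'>0$, and let $i$ satisfy $b_i\le c_j$. Then $q_i=\kappa_i$. For
active $j$ this follows from (M1), since $b_i<a_j(\tau)$. For $j=k$ it follows from
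$c_i<c_k$. So after the deviation no uncovered volume is offered at a cost at most
$c_j$, and $\cO(c_j,1)\le Q+\varepsilon\le D(c_j)$. By Lemma~\ref{lem:maxmin}(ii),
$j$ sells at least $x_j'$. Nobody loses and $k$ gains, which is a contradiction.

The last assertion follows from $q\in\cQ(\tau)$.
\end{proof}

\begin{lemma}\label{lem:strong}
Suppose that the penalty is deterrent. If $x\in X\cap\cQ(\tau)$, then $\bF(\tau,x)$
is a strong equilibrium with sales $x$. Such an $x$ exists for every
$\tau\le\tmax$.
\end{lemma}

\begin{proof}
Let $x_j>0$. Then $D(a_j(\tau))\ge\sum_ix_i>0$, whereas $D(b_i)=0$ for all $i$. So all
uncovered blocks cost more than $a_j(\tau)$, and
$\cO(a_j(\tau),1)\le\sum_ix_i\le D(a_j(\tau))$. Hence $j$ sells its whole cover. By
Lemma~\ref{lem:compare}(iii), nobody ever sells more than its cover, so the sales
are $x$.

Let a coalition $K$ deviate, with price $t$ and sales $q'$. If $t=\Pn$, then $q'=0$.
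Otherwise Lemma~\ref{lem:step}(i) gives
$\sum_{j\in K}e_jq_j'\le\sum_{j\in K}e_jx_j$. In both cases no member gains unless
another one loses.

For $\tau\le\tmax$, a maximizer in the definition of $\hW(\tau)$, scaled by
$\Omega/\hW(\tau)$, belongs to $X\cap\cQ(\tau)$.
\end{proof}

\subsubsection*{Contestable equilibria}

In a step profile, a higher bid brings no additional allowance. We now consider the
opposite situation.

\begin{definition}
A profile with outcome $(\tau,x)$ and sales $q$ is \emph{compliant} if $q\le x$. It
is \emph{contestable} if $\tau<\Pn$ and, for every $j$, there are prices $t>\tau$
arbitrarily close to $\tau$ with $A_{-j}(t)<\Omega-e_jx_j$.
\end{definition}

Compliance means that no penalty is paid, and it is automatic for a deterrent
penalty. A profile of non-increasing bids with $\tau<\Pn$ is contestable as soon as
two of the bids are strictly decreasing just above $\tau$. The next two statements
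are proved in Appendix~\ref{app:contest}.

\begin{lemma}\label{lem:contest}
The sales at a compliant and contestable Nash equilibrium with price $\tau$ are
competitive at $\tau$.
\end{lemma}

\begin{proposition}\label{prop:contest}
Suppose that the penalty is deterrent, that $D$ is continuous and strictly
decreasing where positive, that $\tl$ is regular, and that $I(\tl)$ has at least
two elements. Then there is a strong equilibrium with price $\tl$ that is
effective, compliant and contestable.
\end{proposition}

\subsubsection*{Price sets}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:data} and \ref{ass:design} hold.
\begin{itemize}
\item[(i)] A Nash equilibrium exists, and $\{0\}\cup[0,\tl)\subseteq\TN$. If no
producer is pivotal, then $\TN=[0,\Pn]$, and a price $\tau$ with
$G\subseteq I(\tau)$ belongs to $\TE$ if and only if $\oW(\tau)\ge\Omega$.
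\item[(ii)] Let $0$, $\Pn$ and $\tau\in(0,\Pn)$ be regular, and let \eqref{eq:H} hold.
Then $\tau\in\TN$ if and only if \eqref{eq:LP} has a solution, and $\tau\in\TE$ if
and only if it has a solution that vanishes outside $I(\tau)$.
\item[(iii)] We have $\TS\subseteq[0,\max\{\tmax,\tin\}]$. If the penalty is
deterrent and $\tin\le\tmax$, then
\[
\TS=[0,\tmax].
\]
\item[(iv)] Every compliant and contestable Nash equilibrium has a price
$\tau\ge\tl$. Suppose in addition that the equilibrium is strong, that
$\tin\le\tl$, and that $\cW$ is not identically equal to $\Omega$ on an interval of
positive length. Then $\tau=\tl$.
\end{itemize}
\end{theorem}

The conditions on $\tin$ hold if $D$ is strictly decreasing where positive. The last
condition in (iv) excludes at most countably many values of $\Omega$.

\begin{proof}
(i) The assertions on $\TN$ are Proposition~\ref{prop:exist} with
$N=\{1,\dots,J\}$. In an effective equilibrium with $\tau>0$, the members of
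$I(\tau)$ hold all $\Omega$ allowances, so $\oW(\tau)\ge\Omega$. This inequality also
holds at $\tau=0$. For the converse, use Proposition~\ref{prop:exist} with
$N=I(\tau)$; note that $\oW(\tau)\ge\Omega$ forces $\tau<\Pn$.

(ii) This is Proposition~\ref{prop:LP}.

(iii) Combine Lemmas~\ref{lem:waste} and~\ref{lem:strong}.

(iv) The sales $q$ are competitive at $\tau$ by Lemma~\ref{lem:contest}. By
Lemma~\ref{lem:W} and compliance, $\cW(t)\le e\cdot q\le\Omega$ for all $t>\tau$. So
$\tau\ge\tl$. Under the additional hypotheses, suppose that $\tau>\tl$. Then
$\tau>\tin$, and Lemma~\ref{lem:waste} gives $e\cdot q\ge\Omega$. By
Lemma~\ref{lem:W}, $\cW\ge\Omega$ on $[0,\tau)$. Thus $\cW=\Omega$ on $(\tl,\tau)$,
which is excluded.
\end{proof}

\subsubsection*{Examples}

A producer is described by the triple $(c_j,e_j,\kappa_j)$.

\begin{example}[Three different price sets]\label{ex:one}
Let $D(p)=(10-p)^+$, $\Pn=8$ and $\Omega=10$. Producer~1 is $(1,2,\kappa_1)$ with any
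$\kappa_1\ge5$, and producer~2 is $(2,1,8)$. The penalty is deterrent, $\tin=0$, and
$1$ is the only price that is not regular. By \eqref{eq:taxed}, $\cW(t)>10$ for
$t<1$. For $t>1$ we have $\varphi_1(t)=0$, so $\oW(t)\le8$. Hence $\tl=\thi=1$.
However,
\[
\TE=[0,1],\qquad\TS=[0,2],\qquad\TN=[0,4].
\]
Indeed, if $q\in\cQ(t)$ and $e\cdot q\ge10$, then $q_1>0$ and $5\le Q\le9-2t$. Since
$(5,0)\in\cQ(2)$, we get $\tmax=2$, and this gives $\TS$. The strong equilibria
$\bF(\tau,(5,0))$ are effective for $\tau\le1$, while $\oW(\tau)<\Omega$ for $\tau>1$.
This gives $\TE$. Finally $r=(1,0)$, so \eqref{eq:LP} is solvable exactly when
$1\le9-2\tau$. At the price $8$ nobody sells, whereas the constant bid $2$ secures
one unit for producer~1. This gives $\TN$.
\end{example}

\begin{remark}\label{rem:failure}
Example~\ref{ex:one} contradicts the lower bound of \cite[Corollary~3.13]{BMP} for
effective and for strong equilibria, and its upper bound for strong equilibria. The
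proof of \cite[Lemma~3.10]{BMP} presumes that a producer can enlarge its allocation
by bidding more just above the clearing price. The proof of
\cite[Lemma~3.12(ii)]{BMP} presumes that a producer that is idle under the tax
$\tau$ is also idle after an auction with price $\tau$. Neither is true here.

The failure of the lower bound does not depend on Remark~\ref{rem:printed}. Take
$\kappa_1=5$ and the effective profile $\bF(\tau,(5,0))$ with $0<\tau<1$. Under
either formula, producer~1 receives all the allowances and sells its capacity. Its
bid is the constant $\Omega$, so under either formula producer~2 can obtain no
allowance at a price below $\Pn$, and it never sells.
\end{remark}

\begin{example}[The inclusion in Theorem~\ref{thm:main}(i) is sharp]\label{ex:two}
Let $D=1$ on $[0,\plol]$, $\Pn=4$ and $\Omega=3/2$. Producer~1 is $(2,2,1)$ and
producer~2 is $(5,1,1)$. Then $\tl=\thi=3$, and total sales always equal $1$.
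Producer~1 secures $1/4$ with the constant bid $1/2$. In a profile with price at
least $3$, let producer~2 switch to the constant bid $1$. If the new price exceeds
$3$, it sells $1$. If the new price is $3$, it is tied with a cover of at most $1/4$
and sells at least $4/5$. As $1/4+4/5>1$, no equilibrium has a price of $3$ or more.
With two players and constant total sales, every equilibrium is strong. Therefore
\[
\TN=\TS=[0,\tl),
\]
and this set does not meet $[\tl,\thi]$.
\end{example}

\begin{example}[No strong equilibrium]\label{ex:three}
Add a third producer $(1,3,1)$ to Example~\ref{ex:two}. No producer is pivotal, so
$\TN=[0,4]$. We show in Appendix~\ref{app:none} that $\TS=\emptyset$. Since here
$\tin=\tmax=4$, the deterrent penalty cannot be omitted from the equality in
Theorem~\ref{thm:main}(iii).
\end{example}

\section{Conclusion}

The coupled game always has an equilibrium, but the auction alone guarantees no
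positive carbon price. With a deterrent penalty and strictly decreasing demand,
even stability against coalitions leaves the whole range $[0,\tmax]$. The price
$\tl$ becomes a lower bound when no penalty is paid and allowances can be contested
just above the clearing price. For strong equilibria of this kind, under the
hypotheses of Theorem~\ref{thm:main}(iv), it is the only possible price.

Our description is not complete in every market. We have only an upper bound on
$\TS$ when the penalty is not deterrent. With pivotal producers, we have not
determined the part of $\TN$ above $\tl$ when \eqref{eq:H} fails or costs are tied.
The set $\TE$ is determined only under the hypotheses of
Theorem~\ref{thm:main}(i) or (ii).

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:compare}}\label{app:compare}

(i) An increase of $x_i$ moves volume from the cost $b_i$ to the cost
$a_i(t)\le b_i$. So $\cO_i(y,u)$ does not decrease, for any $(y,u)$, and
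Lemma~\ref{lem:maxmin}(i) applies.

(ii) Formula \eqref{eq:taxed} is Lemma~\ref{lem:maxmin}(ii). For any cover $x$, we
have $\cO_j(a_j(t),1)\ge x_j$ and
$\cO_{-j}(a_j(t),1)\le\sum_{i:\,a_i(t)<a_j(t)}\kappa_i$. The inequality then follows
from Lemma~\ref{lem:maxmin}(i).

(iii) Suppose that $\Phi_j(t,x)>x_j$. Then part of a block of cost $b_j$ is sold, and
(M1) gives
\[
0<\Phi_j(t,x)\le D(b_j)-\sum_{i:\,b_i<b_j}\kappa_i .
\]
By Lemma~\ref{lem:maxmin}(ii), $\varphi_j(\Pn)>0$. If $\Pn$ is regular,
\eqref{eq:taxed} gives $\Phi_j(t,x)\le\varphi_j(\Pn)$.

(iv) For $t<\Pn$, the quantity $\min\{x_j,\Phi_j(t,x)\}$ is the volume sold from the
covered block of $j$. We compare the cost of each non-empty block with $a_j(t)$.
For an uncovered block, the difference $b_i-a_j(t)$ decreases with $t$. For a
covered block with $e_i\le e_j$, the difference $a_i(t)-a_j(t)$ does not increase.
For a covered block with $e_i>e_j$, we have $i\in G$. Then (M1) and (M2), applied
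under the tax $\Pn$, give $b_i\le b_j$, and so
\[
a_i(t)-a_j(t)=b_i-b_j-(e_i-e_j)(\Pn-t)<0\quad\text{for all }t<\Pn .
\]
Hence, for each $u$, the volume $\cO(a_j(t),u)$ at the outcome $(t,x)$ is
non-decreasing in $t$. As $D(a_j(t))$ is non-increasing,
Lemma~\ref{lem:maxmin}(ii) concludes the proof. \qed

\subsection{Proof of Proposition \ref{prop:LP}}\label{app:LP}

We write $a_j$ for $a_j(\tau)$.

\medskip\noindent
\textbf{A. Necessity.} Consider an equilibrium with outcome $(\tau,x)$ and sales $q$.
If $j$ switches to the constant bid $\cE_j$, the new price $t$ is at least $\tau$,
and either $t=\Pn$ or $j$ is fully covered. So $j$ sells at least $\varphi_j(t)$, and
\eqref{eq:H} gives $q_j\ge\varphi_j(\Pn)$. If a pivotal $j$ switches to the constant
bid $e_jr_j$, the price is $0$ and its cover is $r_j$. By
Lemma~\ref{lem:compare}(ii) and \eqref{eq:r} it sells at least $r_j$. So
$q_j\ge r_j$.

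Put $z_i=\max\{x_i,q_i\}$, and let $j$ be pivotal. Since $q_j>0$, (M1) shows that
$z_i=q_i$ whenever $a_i<a_j$, and that
\[
r_j+\sum_{i:\,a_i<a_j}z_i\le Q\le D(a_j).
\]
We have $\varphi(\Pn)\le z\le\kappa$ and
$e\cdot\varphi(\Pn)<\Omega=e\cdot x\le e\cdot z$. So the segment from $\varphi(\Pn)$
to $z$ contains a solution of \eqref{eq:LP}. By Lemma~\ref{lem:compare}(iii),
$z_i>0$ implies $x_i>0$ or $i\in G$, and $G\subseteq I(\tau)$ by \eqref{eq:H}. If the
equilibrium is effective, this solution therefore vanishes outside $I(\tau)$.

\medskip\noindent
\textbf{B. Sufficiency.} Choose a solution $x$ of \eqref{eq:LP} that maximizes
$\sum_ix_i$. For the assertion on $\TE$, maximize among the solutions that vanish
outside $I(\tau)$. It suffices to show that $\bF(\tau,x)$ is a Nash equilibrium. Let
$q=\Phi(\tau,x)$. We first prove that
\begin{equation}\label{eq:IR}
q_j\ge\max\{r_j,\varphi_j(\Pn)\}\quad\text{for all }j .
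\end{equation}
Lemma~\ref{lem:compare}(ii) and \eqref{eq:H} give
$q_j\ge\min\{x_j,\varphi_j(\tau)\}\ge\varphi_j(\Pn)$. Now let $j$ be pivotal, and
suppose that some $i$ has $x_i<\kappa_i$ and $b_i\le a_j$. Then
$\varphi_i(\Pn)<\kappa_i$. By (M1) and (M2) under the tax $\Pn$, every $k\in G$
satisfies $a_k<b_k\le b_i\le a_j$, and
\[
D(a_j)\le D(b_i)\le\sum_{k\in G}\varphi_k(\Pn)\le\sum_{k:\,a_k<a_j}x_k .
\]
This contradicts \eqref{eq:LP}, as $r_j>0$. Hence
$\cO_{-j}(a_j,1)=\sum_{i:\,a_i<a_j}x_i$. Since $x_j\ge r_j$,
Lemma~\ref{lem:maxmin}(i) and \eqref{eq:LP} give $q_j\ge r_j$. This proves
\eqref{eq:IR}.

Let $j$ deviate, with new price $t$. If $t<\tau$, it sells at most
$\max\{r_j,\varphi_j(\Pn)\}$, by Lemmas~\ref{lem:step}(iii)
and~\ref{lem:compare}(iii). If $t=\Pn$, it sells $\varphi_j(\Pn)$. In both cases
\eqref{eq:IR} excludes a gain, and so does Lemma~\ref{lem:step}(ii) if $t=\tau$.
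There remains the case $\tau<t<\Pn$. Then $x_j<\kappa_j$, and $j$ sells at most
$\Phi_j(t,x)\le\max\{x_j,\varphi_j(\Pn)\}=x_j$. We may thus assume that $q_j<x_j$.

By (M2), $a_j$ is then at least the electricity price at $(\tau,x)$. Every pivotal
$k$ sells a positive quantity, so $a_k\le a_j$. Hence $x_j$ occurs in none of the
last inequalities of \eqref{eq:LP}. Suppose that some $i$ has $e_i>e_j$ and
$x_i>\varphi_i(\Pn)$. Moving a few allowances from $i$ to $j$ then preserves
\eqref{eq:LP}, does not enlarge the support of $x$, and increases the total cover.
This contradicts the choice of $x$. So every $i$ with $e_i>e_j$ and $x_i>0$ belongs
to $G$. As $\varphi_j(\Pn)\le x_j<\kappa_j$, Lemma~\ref{lem:compare}(iv) yields
$\Phi_j(t,x)\le q_j$. \qed

\subsection{Proofs of Lemma \ref{lem:contest} and Proposition \ref{prop:contest}}
\label{app:contest}

\subsubsection*{Proof of Lemma \ref{lem:contest}}

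Let $(\tau,x)$ be the outcome, $q$ the sales and $p$ the electricity price. The
volumes $\cO$ refer to this outcome. Choose $t_0\in(\tau,\Pn)$ such that all prices in
$(\tau,t_0]$ are regular. On this interval the merit order is constant, and each
$\varphi_j$ is non-increasing by \eqref{eq:taxed}.

\medskip\noindent
\textbf{A. We show that $\varphi(s)\le x$ for all $s\in(\tau,t_0]$.} Suppose that
$\varphi_j(s)>x_j$. Choose $t\in(\tau,s]$ with $A_{-j}(t)<\Omega-e_jx_j$, and let $j$
switch to the bid $\cE_j\one_{[0,t]}$. The total bid does not decrease on $[0,t]$
and is at most $\Omega$ above $t$. So the new outcome $(t',x')$ satisfies
$\tau\le t'\le t$. If $t'<t$, then $x_j'=\kappa_j$. If $t'=t$, then
$e_jx_j'\ge\Omega-A_{-j}(t)$. In both cases $x_j'>x_j$.

If $t'>\tau$, then $j$ sells at least $\min\{x_j',\varphi_j(t')\}>x_j\ge q_j$, which is
impossible at an equilibrium.

Let $t'=\tau$. In \eqref{eq:alloc}, the rivals keep the same $m_i$ and $A_i(\tau)$,
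and $j$ now receives $\cE_j$. So $\lambda$ does not increase, and $x_i'\le x_i$ for
$i\ne j$. Put $R=D(a_j(\tau))-\cO_{-j}(a_j(\tau),0)$, and let $Y$ be the volume that
the rivals offer at the cost $a_j(\tau)$ in the original outcome. Since
$a_i(\tau)<a_j(\tau)$ implies $a_i(s)<a_j(s)$, formula \eqref{eq:taxed} gives
$R\ge\varphi_j(s)>x_j$. Against the original offers of the rivals, a covered block
of $j$ with volume $z>0$ sells
\[
h(z)=\min\{z,\ Rz/(z+Y)\}
\]
by Lemma~\ref{lem:maxmin}(ii). Put $h(0)=0$. The function $h$ is non-decreasing, and
it is strictly increasing on $[0,R]$. Compliance gives $q_j=h(x_j)$. By
Lemma~\ref{lem:compare}(i), the deviation yields at least $h(\kappa_j)>h(x_j)$. This
is again impossible.

\medskip\noindent
\textbf{B. We show that $q$ is competitive.} Since $e\cdot x\le\Omega<\sum_i\cE_i$,
some producer is not fully covered. Let $j$ be the first such producer in the merit
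order of $(\tau,t_0]$. For $s$ in this interval, part A and \eqref{eq:taxed} give
\[
D(a_j(s))\le x_j+\sum_{i:\,a_i(s)<a_j(s)}\kappa_i\le\cO(a_j(\tau),1).
\]
Letting $s\downarrow\tau$, we obtain $D(a_j(\tau)^+)\le\cO(a_j(\tau),1)$. By
Lemma~\ref{lem:maxmin}(ii), nothing is sold from blocks that cost more than
$a_j(\tau)$.

Put $\pi=\min\{p,a_j(\tau)\}$. If $a_i(\tau)>\pi$, then $q_i=0$. If $a_i(\tau)<\pi$,
then $i$ is fully covered and $q_i=\kappa_i$. Also $Q\le D(p)\le D(\pi)$. Finally,
$Q\ge D(\pi^+)$ holds if $\pi=p$, and if $\pi<p$ we have
$Q\ge\cO(\pi,1)\ge D(\pi^+)$. \qed

\subsubsection*{Proof of Proposition \ref{prop:contest}}

Write $\tau=\tl$. By \eqref{eq:taxed}, $\cW$ is continuous at $\tau$. As
$\cW(0)>\Omega>\cW(\Pn)$, it follows that $0<\tau<\Pn$ and $\cW(\tau)=\Omega$. So
$x=\varphi(\tau)$ belongs to $X\cap\cQ(\tau)$. Put $Q^*=\sum_ix_i>0$ and
$U=\{k:x_k<\kappa_k\}$, which is not empty. Choose $t_1\in(\tau,\Pn)$ such that all
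prices in $[\tau,t_1]$ are regular.

Let $k\in U$. By (M2) under the tax $\tau$, we have $D(a_k(\tau))\le Q^*$, and hence
$D(a_k(t))<Q^*$ for $t>\tau$. By (M1), (M2) and regularity, every $i\ne k$ with
$x_i>0$ satisfies $a_i(t)<a_k(t)$ on $[\tau,t_1]$. Choose a continuous function
$\gamma$ on $[\tau,\Pn]$ that vanishes outside $(\tau,t_1)$ and satisfies
\[
0<\gamma(t)<1-\max_{k\in U}D(a_k(t))/Q^*\quad\text{on }(\tau,t_1).
\]
Let $A_j=\cE_j$ on $[0,\tau]$ and $A_j=(1-\gamma)e_jx_j$ on $(\tau,\Pn]$. This profile
has the same outcome as $\bF(\tau,x)$. It is thus effective and compliant, with
sales $x$. It is contestable, because $A_{-j}=(1-\gamma)(\Omega-e_jx_j)$ above $\tau$,
and $\Omega-e_jx_j>0$ by the assumption on $I(\tau)$.

Suppose that a coalition $K$ has a deviation, with price $t$, in which a member $k$
gains and no member loses. If $t\notin(\tau,t_1)$, then either $t=\Pn$, or every
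producer $i\notin K$ keeps a cover of at least $x_i$. The argument of
Lemma~\ref{lem:strong} excludes this. So $t\in(\tau,t_1)$, and each $i\notin K$ has
the cover $(1-\gamma(t))x_i$. The producer $k$ belongs to $U$ and sells a positive
quantity. By (M1), each $i\notin K$ sells its whole cover, and total sales are at
most $D(a_k(t))$. But each $i\in K$ sells at least $x_i$, so total sales are at
least $(1-\gamma(t))Q^*>D(a_k(t))$. This is a contradiction. \qed

\subsection{Proof of the claim in Example \ref{ex:three}}\label{app:none}

Here $(b_1,b_2,b_3)=(10,9,13)$, $G=\{2\}$, and total sales always equal $1$. Suppose
that there is a strong equilibrium, with price $\tau$ and sales $q$.

With the constant bid $1$, producer~2 either raises the price to $\Pn$ or leaves its
rivals a total cover of at most $1/4$. So $q_2\ge3/4$ and $q_1\le1/4$. If $q_2=1$,
producers 1 and 3 both gain by bidding the constant $1/4$. Hence $q_2<1$. If
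$q_3=0$, producers 2 and 3 can bid their caps; the price becomes $\Pn$ and
producer~2 gains. Hence $q_3>0$. Producer~2 offers the whole demand at costs at most
$9$, so $1+3\tau\le9$, that is, $\tau\le8/3$.

Bids have at most countably many discontinuities. Fix $t\in(8/3,3)$ at which all
three bids are continuous. At the carbon price $t$, producer~1 sells exactly its
cover, producer~3 sells nothing, and producer~2 sells the rest. With the bid
$2\cdot\one_{[0,t]}$, producer~1 moves the price to $t$ and receives
$\Omega-A_2(t)-A_3(t)$ allowances. As this is not profitable, and as $t>\tau$,
\begin{equation}\label{eq:none}
A_1(t)\le\Omega-A_2(t)-A_3(t)\le2q_1 .
\end{equation}

If $A_3(t)>1/2$, producer~2 alone moves the price to $t$ with the bid
$\one_{[0,t]}$. It then sells $1-A_1(t)/2\ge1-q_1>q_2$, which is a contradiction.

If $A_3(t)\le1/2$, put $y=\Omega-A_3(t)-2q_1$. Then $0\le y\le A_2(t)\le1$, by
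$q_1\le1/4$ and \eqref{eq:none}. Let producers 1 and 2 bid their caps on $[0,t]$. For
$s>t$, let them bid $2q_1\rho(s)$ and $y\rho(s)$ respectively, where
\[
\rho(s)=\min\Big\{1,\ \frac{\Omega-A_3(s)}{\Omega-A_3(t)}\Big\}\in[0,1].
\]
The total bid is at most $\Omega$ above $t$, and $\rho(t^+)=1$. So the price is $t$,
and the two producers receive $2q_1$ and $y$ allowances. Producer~1 still sells
$q_1$, and producer~2 sells $1-q_1>q_2$. This is again a contradiction. \qed

\end{document}
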